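# Shrinkage characterizes partial least squares among sequential methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression methods for one response that fit least squares on components chosen one at a time, using only the covariances of the explanatory variables with the response and with earlier components. Suppose there are $r$ variables and $a$ components, with $2\le a\le r-1$. We prove that such a method shrinks the ordinary least squares estimate in a fixed norm, for all full rank data, if and only if the unit ball is an ellipsoid and the first $a$ steps are those of partial least squares for that ellipsoid. For every norm we construct a method that expands the estimate by a factor of at most 3, however many components are used. For the $\ell_1$ norm, no smaller factor holds in all dimensions. Simply maximizing the residual covariance over the unit ball can give a factor arbitrarily close to $2^a-1$.

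*AMS subject classifications.* Primary 62J07; secondary 46C15, 52A21.

*Key words and phrases.* Biased estimation, ellipsoids, greedy algorithms, sparse partial least squares.

## 1. Introduction

Partial least squares regresses a response on a few linear combinations of the explanatory variables. Each combination maximizes a covariance under a Euclidean constraint on its weights. Goutis (1996) and de Jong (1995) proved that the resulting coefficient vector is never longer than that of ordinary least squares. For the conjugate gradient form of this fact, see Steihaug (1983) and Phatak and de Hoog (2002). Later work gives other proofs and describes the shrinkage along each principal axis [Butler and Denham (2000); Krämer (2007); Blazère, Gamboa and Loubes (2014); Foschi (2025)].

Many variants keep the sequential construction but change the weights, by thresholding them [Lê Cao et al. (2008)], raising them to a power [Indahl (2005)] or constraining them in another norm [Alsouki et al. (2023)]. We know of no shrinkage theory for these variants. The proof of Goutis suggests that there might be one: it works with hyperplanes tangent to an ellipsoid, and its first step is valid for any symmetric convex body.

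In this paper we ask what remains of shrinkage when both the ellipsoid and the rule for choosing weights are replaced. Within the class of sequential methods defined below, exact shrinkage at any step from the second to the last but one forces both the ellipsoid and partial least squares. Shrinkage up to a constant factor is possible for every norm, and the best universal factor is 3. The obvious generalization of partial least squares, on the other hand, can expand exponentially in the number of components.

Section 2 defines the methods and describes their geometry. Section 3 contains the results and their proofs, and Section 4 is a discussion.

## 2. Setup and geometry

The data are an $n\times r$ matrix $X$ of rank $r$ and a vector $y$. Put $S=X'X$ and $s=X'y$, so that the ordinary least squares estimate is $\hat\beta=S^{-1}s$. Every positive definite $S$ and every $s$ can occur, and "all data" will mean all such pairs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm on $\mathbb R^r$, fixed before the data are seen.

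A *sequential method* starts from $\hat\beta_0=0$. At step $a$ it forms the residual covariances

$$s_a=X'(y-X\hat\beta_{a-1})=s-S\hat\beta_{a-1}.$$

If $s_a=0$, it stops, and all later estimates equal $\hat\beta$. Otherwise it chooses a weight vector $w_a$ with $s_a'w_a\ne0$, as a function of

$$s,\ Sw_1,\ \dots,\ Sw_{a-1}.$$

It then takes $\hat\beta_a$ to minimize $|y-Xb|$ over $b$ in $E_a=\operatorname{span}(w_1,\dots,w_a)$. The functions giving the weights are arbitrary and need not be continuous. Their arguments determine all earlier weights and estimates, as well as $s_1,\dots,s_a$. The condition $s_a'w_a\neq0$ says that each component improves the fit.

Let $R_a=\{v: w_j'Sv=0\text{ for }j<a\}$ be the space of weights whose components are orthogonal to the previous ones. Then $\mathbb R^r=E_{a-1}\oplus R_a$ and $\dim R_a=r-a+1$. The flat

$$\mathscr A_a=\hat\beta_{a-1}+R_a=\{x:w_j'Sx=w_j's\text{ for }j<a\}$$

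contains $\hat\beta$, and these flats decrease with $a$. We call $s'x$ the *height* of $x$. As a linear functional, $s_a$ vanishes on $E_{a-1}$ and agrees with $s$ on $R_a$. Hence the method stops exactly when $s$ vanishes on $R_a$, and

$$\rho_a\equiv|X\hat\beta-X\hat\beta_{a-1}|^2=s_a'\hat\beta=s'(\hat\beta-\hat\beta_{a-1}).\tag{1}$$

Let $p_a$ be the part of $w_a$ in $R_a$, scaled so that $s'p_a=1$. Then

$$\hat\beta_a=\hat\beta_{a-1}+\tau_ap_a,\qquad \tau_a=1/|Xp_a|^2=\rho_a-\rho_{a+1},\tag{2}$$

and $R_{a+1}=\{v\in R_a:p_a'Sv=0\}$. Geometrically, the method chooses an upward ray in the current flat, and the next flat crosses this ray at the next estimate.

We will use three examples.

*Partial least squares* for a positive definite matrix $M$ maximizes $s'w$ over $w\in R_a$ with $w'Mw\le1$. Equivalently, $p_a$ minimizes $v'Mv$ over $v\in R_a$ with $s'v=1$. This is the usual algorithm applied to $XM^{-1/2}$, with the coefficients transformed back.

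The *direct method* for a norm maximizes $s_a'w$ over $\|w\|\le1$. For the Euclidean norm it gives the partial least squares estimates. For the $\ell_1$ norm it is orthogonal matching pursuit [Pati, Rezaiifar and Krishnaprasad (1993)], and for the $\ell_q$ norms its weights are signed powers of the covariances.

The *section method* for a norm, which appears to be new, takes the same first step as the direct method. For $a\ge2$ it computes

$$\mu_a=\min\{\|x\|:x\in\mathscr A_a,\ s'x\ge s'\hat\beta_{a-1}\}\tag{3}$$

and chooses

$$w_a\in\arg\max\{s'w:w\in\mathscr A_a,\ \|w\|\le3\mu_a\}.\tag{4}$$

The use of accumulated hyperplanes to obtain a lower bound is familiar from level methods [Lemaréchal, Nemirovskii and Nesterov (1995)]. In the last two examples, ties may be broken by any fixed rule.

A *position* of a method at step $a$ is a triple $(b,R,p)=(\hat\beta_{a-1},R_a,p_a)$ produced by data for which $s_a\neq0$. The following lemma says that the method knows nothing about $S$ inside $R$. It is in the spirit of the resisting oracles of Nemirovsky and Yudin (1983).

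**Lemma 1.** *Let $(b,R,p)$ be a position at step $a$.*

(i) *If $x\in b+R$ and $s'x>s'b$, there are data with the same $s$ and the same position for which $\hat\beta=x$.*

(ii) *If $\tau>0$ and $H$ is a subspace of codimension one in $R$ with $p\notin H$, there are data with the same $s$ and the same position for which $\hat\beta_a=b+\tau p$ and $R_{a+1}=H$.*

(iii) *If $a<r$, $x\in b+R$ and $0\le\tau\le s'(x-b)$, then $(x,b+\tau p)$ is a limit of pairs $(\hat\beta,\hat\beta_a)$ produced by data.*

**Proof.** Regard $S$ as an inner product. Keep it on $E_{a-1}$, keep $E_{a-1}$ orthogonal to $R$, and replace it on $R$ by any inner product $\langle\cdot,\cdot\rangle$. Keep $s$ fixed. The vectors $Sw_j$, $j<a$, do not change, so neither does the position. The new least squares estimate is $b+v$, where $v\in R$ satisfies $\langle v,u\rangle=s'u$ for all $u\in R$.

For (i), make $x-b$ orthogonal to $R\cap s^\perp$, with squared length $s'(x-b)$. For (ii), make $p$ orthogonal to $H$, with squared length $1/\tau$.

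For (iii), since $\dim R\ge2$, we may assume by approximation that $0<\tau<s'(x-b)$ and that $x-b$ is not a multiple of $p$. Choose $H$ to contain $x-b-\tau p$ but not $p$. Then $s$ does not vanish on $H$. Apply (ii), and then apply (i) at step $a+1$. □

In particular, suppose that $a<r$ and $\|\hat\beta_a\|\le\Gamma\|\hat\beta\|$ for all data. Then every position at step $a$ satisfies

$$\|b+\tau p\|\le\Gamma\|x\|\qquad\text{whenever } x\in b+R,\quad 0\le\tau\le s'(x-b).\tag{5}$$

Taking $\tau=0$ and $x=\hat\beta$ shows that $\|\hat\beta_{a-1}\|\le\Gamma\|\hat\beta\|$ for all data. Thus (5) holds at all earlier steps as well.

## 3. The main results

Our first result is a converse to the theorem of Goutis and de Jong. We will use the following theorem of Kakutani (1939) [see also Amir (1986)]. A real normed space of dimension at least three is an inner product space if each of its two-dimensional subspaces is the range of a projection of norm one.

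**Theorem 1.** *Fix a norm, a sequential method and an integer $a$ with $2\le a\le r-1$. The following are equivalent.*

(i) *$\|\hat\beta_a\|\le\|\hat\beta\|$ for all data.*

(ii) *There is a positive definite $M$ such that $\|x\|^2=x'Mx$ for all $x$, and $\hat\beta_1,\dots,\hat\beta_a$ are the partial least squares estimates for $M$ for all data.*

**Proof.** That (ii) implies (i) is the theorem of Goutis (1996), applied to $XM^{-1/2}$. Assume (i), so that (5) holds with $\Gamma=1$ at steps $1,\dots,a$.

We first show that the unit ball is an ellipsoid. Fix $s\ne0$ and let $p=p_1$, which depends only on $s$. Let $g$ be a nonzero linear functional on $s^\perp$ that has a unique maximizer on the unit ball of $s^\perp$. Almost every $g$ has this property, because the dual norm is convex and so is differentiable almost everywhere. There is then a unique shortest vector $z\in s^\perp$ with $g(z)=1$. Extend $g$ to $\mathbb R^r$ by setting $g(p)=0$, and put

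$$V=\{v:s'v=g(v)=0\}.$$

Call $x$ *minimal* if $\|x\|\le\|x+v\|$ for all $v\in V$. The set of minimal vectors is closed and is invariant under multiplication by real numbers.

For $\varepsilon>0$ and $\sigma=\pm1$, let $H=\{v:s'v=\sigma\varepsilon g(v)\}$. This hyperplane does not contain $p$, and $H\cap s^\perp=V$. It contains $\varepsilon p+\sigma z$, so $s$ does not vanish on it. By Lemma 1(ii) there is a position $(p,H,p_2)$ at step 2. By (5), the vector $p+\tau p_2$ is minimal for every $\tau\ge0$.

Put $z_\varepsilon=\varepsilon p_2$. It follows that $\alpha p+\gamma z_\varepsilon$ is minimal for all $\alpha,\gamma\ge0$. Since $s'z_\varepsilon=\varepsilon$ and $g(z_\varepsilon)=\sigma$, we have $z_\varepsilon\in\varepsilon p+\sigma z+V$. Minimality therefore gives

$$\|z_\varepsilon\|\le\varepsilon\|p\|+\|z\|.$$

As $\varepsilon\to0$, every limit point of $z_\varepsilon$ lies in $\sigma z+V$ and has norm at most $\|z\|$. By the uniqueness of $z$, we obtain $z_\varepsilon\to\sigma z$.

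Using both values of $\sigma$, we see that $\alpha p+\gamma z$ is minimal for all $\alpha\ge0$ and all real $\gamma$. By symmetry the whole plane spanned by $p$ and $z$ is minimal. Hence the projection onto this plane along $V$ has norm one.

As $s$ and $g$ vary, the subspaces $V$ are dense among all subspaces of codimension two. The projections of rank two and norm one form a compact set, so every subspace of codimension two is the kernel of one of them. Taking transposes, every two-dimensional subspace of the dual space is the range of a projection of norm one. Since $r\ge3$, Kakutani's theorem shows that the dual norm comes from an inner product. Hence $\|x\|^2=x'Mx$ for some positive definite $M$.

It remains to identify the method. Let $(b,R,p)$ be a position at a step $k\le a$. By (5), both $b$ and $b+p$ are shortest in their cosets modulo $R\cap s^\perp$. They are therefore $M$-orthogonal to that subspace, and so is their difference $p$. Thus $p$ minimizes $v'Mv$ over $v\in R$ with $s'v=1$. This is the partial least squares direction, and (ii) follows by induction on $k$. □

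Although exact shrinkage is lost for other norms, it can be recovered up to a constant.

**Theorem 2.** *For every norm, all data and every $a\ge1$, the section method satisfies*

$$\|\hat\beta_a\|\le3\|\hat\beta\|\qquad\text{and}\qquad|X\hat\beta-X\hat\beta_a|^2\le\frac{9L^2\|\hat\beta\|^2}{a},$$

*where $L=\max\{|Xw|:\|w\|\le1\}$.*

**Proof.** We need only consider steps before the method stops. The sets in (3) decrease with $a$, and they contain $\hat\beta$ by (1). Hence

$$\mu_a\le\mu_{a+1}\le\|\hat\beta\|.$$

We will show by induction that $\|\hat\beta_a\|\le3\mu_{a+1}$. The estimate $\hat\beta_1$ is a positive multiple of a maximizer of $s'w$ on the unit ball. No point at least as high is shorter, so $\mu_2=\|\hat\beta_1\|>0$.

Let $a\ge2$, and write $b=\hat\beta_{a-1}$, $\mu=\mu_a$ and $d=s'(w_a-b)$. Let $x_0$ attain the minimum in (3). The height is not constant on $\mathscr A_a$, so every point of $\mathscr A_a$ with norm less than $3\mu$ is strictly lower than $w_a$. This applies to $x_0$, and therefore $s_a'w_a=d>0$. In particular, (4) is an admissible choice of weights, and $p_a=(w_a-b)/d$.

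We claim that, for $t\ge1$,

$$x\in\mathscr A_a,\quad s'(x-b)\ge td\qquad\Longrightarrow\qquad\|x\|\ge(2t+1)\mu.\tag{6}$$

Indeed, the point $(1-1/t)x_0+x/t$ lies in $\mathscr A_a$ and is at least as high as $w_a$. Its norm is therefore at least $3\mu$, which gives $3\mu\le(1-1/t)\mu+\|x\|/t$.

By (2), we have $\hat\beta_a=b+t(w_a-b)$ with $t=\tau_a/d>0$. Both $b$ and $w_a$ have norm at most $3\mu$. If $t\le1$, convexity gives $\|\hat\beta_a\|\le3\mu\le3\mu_{a+1}$. If $t>1$, then

$$\|\hat\beta_a\|\le t\|w_a\|+(t-1)\|b\|\le3(2t-1)\mu,$$

whereas (6) gives $\mu_{a+1}\ge(2t+1)\mu$. This completes the induction and proves the first assertion.

For the second assertion we follow the argument of DeVore and Temlyakov (1996). We have $\rho_a\mu\le d\|\hat\beta\|$. This is clear if $\rho_a\le d$, and otherwise it follows from (6) with $x=\hat\beta$ and $t=\rho_a/d$. The vector $X(w_a-b)$ is the part of $Xw_a$ orthogonal to the previous components, so its length is at most $3L\mu$. By (2),

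$$\rho_a-\rho_{a+1}=\frac{d^2}{|X(w_a-b)|^2}\ge\frac{\rho_a^2}{9L^2\|\hat\beta\|^2}.$$

The same lower bound holds for $a=1$, because $\rho_1\le(s'w_1)\|\hat\beta\|$ and $|Xw_1|\le L$. As long as the fit is not exact, $1/\rho_a$ thus increases by at least $1/(9L^2\|\hat\beta\|^2)$ at each step. The assertion follows. □

The constant 3 is not an artifact of this construction.

**Theorem 3.** *For every $\Gamma<3$ there is an $r_0$ with the following property. If $r\ge r_0$, then every sequential method has $\|\hat\beta_a\|_1>\Gamma\|\hat\beta\|_1$ for some data and some $a$.*

**Proof.** We may take $\Gamma\ge1$, and we write $\|\cdot\|$ for the $\ell_1$ norm. Suppose that some method satisfies $\|\hat\beta_a\|\le\Gamma\|\hat\beta\|$ for all data and all $a$. We will lead it through a sequence of positions in which the norm of its estimate keeps increasing.

We begin by allowing limits of positions. For a fixed $s\neq0$, let $\mathscr P$ be the closure of the set of pairs $(b,R)$ that occur in positions, with subspaces converging within each dimension. Suppose that $(b,R)\in\mathscr P$, that $\dim R\ge2$, and that $s$ does not vanish on $R$. We claim that there is a $p\in R$ with $s'p=1$ such that

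(A) inequality (5) holds for $(b,R,p)$;

(B) $(b+\tau p,H)\in\mathscr P$ for every $\tau\ge0$ and every proper subspace $H$ of $R$ on which $s$ does not vanish.

To see this, take positions $(b_\nu,R_\nu,p_\nu)$ with $(b_\nu,R_\nu)\to(b,R)$. Since $s$ does not vanish on $R$, each vector of $R$ is a limit of vectors of $R_\nu$ with the same height. Applying (5) with $\tau=1$ and a convergent sequence of vectors of height one shows that the $p_\nu$ are bounded. Pass to a subsequence with $p_\nu\to p$. Then (A) follows from (5) by taking limits.

If $H$ has codimension one in $R$, it is a limit of subspaces $H_\nu$ of codimension one in $R_\nu$. We may perturb these so that $p_\nu\notin H_\nu$, and $s$ does not vanish on them for large $\nu$. Lemma 1(ii), with step length $\tau+1/\nu$, gives (B). For smaller $H$, descend one dimension at a time through subspaces containing $H$, using step length zero after the first reduction. This proves the claim.

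We now choose $s$. The inequality $1\le\Gamma<3$ implies $(\Gamma-1)^2<\Gamma+1$. Hence there is an $\varepsilon\in(0,1)$ for which

$$\eta\equiv1-(\Gamma-1)\frac{\Gamma-1+\varepsilon}{\Gamma+1-\varepsilon}\in(0,1].$$

Take an integer $N\ge8\Gamma/(\varepsilon\eta)$, and put $r_0=(N+1)N^N$. Label $r_0$ of the coordinate vectors as $e_{ij}$, with $1\le i\le N^N$ and $0\le j\le N$. Define $s$ by

$$s'e_{i0}=1,\qquad s'e_{ij}=\gamma_j\equiv2^{1-j}/\varepsilon\quad(j\ge1),$$

with any other coordinates equal to zero. For a set $J$ of indices $i$, let $b_J$ be the part of $b$ on the coordinates $e_{ij}$ with $i\in J$. Put

$$Q(b,J,k)=\operatorname{span}\{e_{i0}-b,\ e_{ij}:\ i\in J,\ k\le j\le N\}.$$

For each stage $k=1,\dots,N$ we will construct a vector $b$ and a set $J$ of $N^{N-k+1}$ indices such that

$$(b,Q(b,J,k))\in\mathscr P,\qquad s'b=1-\varepsilon\gamma_k,\qquad\|b_J\|\le\|b\|/N,\tag{7}$$

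and

$$\|b\|\ge(k-1)\varepsilon\eta/4.\tag{8}$$

At any stage, (A) with $\tau=0$ and $x=e_{i0}$, $i\in J$, gives $\|b\|\le\Gamma$. At stage $N$ this contradicts (8), so the construction will prove the theorem.

At stage 1 take $b=0$ and let $J$ contain all indices. The first part of (7) follows from $(0,\mathbb R^r)\in\mathscr P$, using (B) if the subspace is proper.

Suppose that stage $k<N$ has been reached, and let $p$ be given by the claim. Write

$$\gamma_kp=\sum_{i\in J}\lambda_i(e_{i0}-b)+v,\qquad\lambda=\sum_{i\in J}\lambda_i,$$

where $v$ is a combination of the $e_{ij}$ with $i\in J$ and $j\ge k$. Taking heights gives $s'v=\gamma_k(1-\varepsilon\lambda)$. Since $|s'v|\le\gamma_k\|v\|$, we have $\|v\|\ge|1-\varepsilon\lambda|$.

Put $u=\|b\|-2\|b_J\|$. Then $0\le u\le\Gamma$ and $u\ge\|b\|-\varepsilon\eta/4$. For $t\ge0$, consider

$$b(t)=b+t\gamma_kp=(1-t\lambda)b+t\Big(\sum_{i\in J}\lambda_ie_{i0}+v\Big).$$

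Separating the coordinates that belong to $J$ from the others, we obtain

$$\|b(t)\|\ge|1-t\lambda|\,u+t\big(|\lambda|+|1-\varepsilon\lambda|\big).\tag{9}$$

We use (9) first for a long step. For $i\in J$, the point $x=e_{i0}+te_{ik}$ lies in $b+Q(b,J,k)$ and is higher than $b(t)$. By (A), $\|b(t)\|\le\Gamma(1+t)$. Dividing (9) by $t$ and letting $t\to\infty$ shows that, if $\lambda>0$, then

$$\lambda(u+1-\varepsilon)\le\Gamma-1.\tag{10}$$

We next use it for a short step. From (9),

$$\|b(t)\|\ge u+t\big\{1+|\lambda|-\lambda(u+\varepsilon)\big\}.$$

The expression in braces is at least 1 if $\lambda\le0$ or $u\le1-\varepsilon$. In the remaining case, (10) shows that it is at least

$$1-(\Gamma-1)\frac{u-1+\varepsilon}{u+1-\varepsilon}\ge\eta,$$

because the fraction increases with $u$ and $u\le\Gamma$. Hence $b^+=b(\varepsilon/2)$ satisfies

$$\|b^+\|\ge u+\varepsilon\eta/2\ge\|b\|+\varepsilon\eta/4,\qquad s'b^+=1-\varepsilon\gamma_{k+1}.$$

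Divide $J$ into $N$ equal parts, and let $J^+$ be a part on which $b^+$ has the smallest norm. Then $\|b^+_{J^+}\|\le\|b^+\|/N$. Since $b^+-b\in Q(b,J,k)$, the subspace $Q(b^+,J^+,k+1)$ is contained in $Q(b,J,k)$. It has at most $|J|(N-k+1)/N$ generators, whereas $Q(b,J,k)$ has dimension at least $|J|(N-k+1)$. It is therefore a proper subspace, and $s$ does not vanish on it. By (B), the pair $b^+,J^+$ satisfies (7) and (8) at stage $k+1$. □

Finally we examine the direct method. For $1<q<\infty$, let

$$C_q=\max_{0\le\alpha\le1}\big\{\alpha^{q-1}+(1-\alpha)^{q-1}\big\}^{1/q}\big\{\alpha^{1/(q-1)}+(1-\alpha)^{1/(q-1)}\big\}^{1-1/q}.$$

We have $C_2=1$, and the equality case of Hölder's inequality shows that $C_q>1$ for $q\ne2$. Every random variable $Z$ satisfies

$$E|Z-EZ|^q\le C_q^q\,E|Z|^q,$$

with equality for some nonzero $Z$ on a two-point probability space [Franchetti (1990); Móri (2009); see Shargorodsky and Sharia (2020), Section 1]. The number $2^a-1$ below comes from back substitution, as it does for empirical interpolation [Barrault et al. (2004)].

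**Theorem 4.** *For every norm and all data, the direct method satisfies $\|\hat\beta_a\|\le(2^a-1)\|\hat\beta\|$. For the $\ell_1$ norm and $r>a$, this constant cannot be reduced, however ties are broken. For the $\ell_q$ norm with $1<q<\infty$, the method satisfies*

$$\|\hat\beta-\hat\beta_a\|_q\le C_q^a\,\|\hat\beta\|_q,$$

*and this constant cannot be reduced if $r\ge2^a$.*

**Proof.** Again we may suppose that the method has not stopped. Put $f_k=s_k/(s_k'w_k)$. Then $w_k$ has norm one, $f_k$ has dual norm one, and

$$f_k'w_k=1,\qquad f_k'w_j=0\quad(j<k).\tag{11}$$

Let $\Pi_m$ be the projection onto $E_m$ along the common kernel of $f_1,\dots,f_m$, with $\Pi_0=0$. By (11),

$$I-\Pi_m=(I-w_1f_1')\cdots(I-w_mf_m').\tag{12}$$

For $k\le a$ we have $s_k'(\hat\beta-\hat\beta_a)=(\hat\beta-\hat\beta_{k-1})'s_{a+1}=\rho_{a+1}$. Together with (1), this gives

$$f_k'\hat\beta_a=\theta_kf_k'\hat\beta,\qquad\theta_k=1-\rho_{a+1}/\rho_k.$$

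Set $\theta_0=1$ and $\theta_{a+1}=0$, so that the $\theta_k$ are nonincreasing. Then

$$\hat\beta_a=\sum_{m=0}^a(\theta_m-\theta_{m+1})\,\Pi_m\hat\beta,\tag{13}$$

because both sides lie in $E_a$ and have the same image under $f_1,\dots,f_a$. Thus $\hat\beta_a$ is a convex combination of the vectors $\Pi_m\hat\beta$.

By (12), $\Pi_m=\Pi_{m-1}+(I-\Pi_{m-1})w_mf_m'$. Hence $\|\Pi_m\|\le2\|\Pi_{m-1}\|+1$, and the first upper bound follows from (13).

In $\ell_q$, the norming functional of a unit vector $w$ is $w^*=(\operatorname{sign}(w_i)|w_i|^{q-1})_i$. Given $x$, let $Z$ equal $x_i/w_i$ with probability $|w_i|^q$. Then $w^{*\prime}x=EZ$. On the support of $w$, the operator $I-ww^{*\prime}$ is thus isometric to the centering of $Z$, and off the support it is the identity. Its norm is at most $C_q$, and the second upper bound follows from (12) and (13).

For the lower bounds, let $a<r$. Take any unit vectors $w_k$ and dual unit vectors $f_k$, $k\le a$, that satisfy (11), with $w_k$ the unique maximizer of $f_k$ on the unit ball. We show that, for every $x$, the pair $(x,\Pi_ax)$ is a limit of pairs $(\hat\beta,\hat\beta_a)$.

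By approximation we may assume that $x\notin E_a$ and that all $f_k'x\neq0$. Changing the signs of pairs $(w_k,f_k)$, we may assume that $f_k'x>0$. Choose $f_{a+1}$ vanishing on $E_a$ with $f_{a+1}'x>0$. Put $z_k=\varepsilon^kf_k$ for $k\le a+1$, put $z_{a+2}=0$, and let $c_k=z_k'x$. For small $\varepsilon>0$ the $c_k$ are strictly decreasing. Define

$$S=\sum_{k=1}^{a+1}\frac{(z_k-z_{k+1})(z_k-z_{k+1})'}{c_k-c_{k+1}}+B,\qquad s=Sx,$$

where $B$ is the orthogonal projection onto the orthogonal complement of $E_a+\mathbb Rx$. By triangularity, no nonzero vector of $E_a+\mathbb Rx$ is annihilated by all the $z_k$. Hence $S$ is positive definite, and $\hat\beta=x$.

For $0\le m\le a$, let $b_m\in E_m$ solve $z_k'b_m=c_k-c_{m+1}$ for $k\le m$. Then $z_k'(x-b_m)=c_{\max(k,m+1)}$ for all $k$. The sum defining $S$ telescopes to give $S(x-b_m)=z_{m+1}$, which vanishes on $E_m$. By induction, the direct method chooses the given weights and produces $\hat\beta_m=b_m$. As $\varepsilon\to0$, we have $f_k'b_a\to f_k'x$ for $k\le a$, so $b_a\to\Pi_ax$.

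In the two examples that follow, any extra coordinates are set to zero. For the $\ell_1$ norm, let $0<\theta<1$ and take

$$w_k=e_k,\qquad f_k=e_k-\theta(e_{k+1}+\dots+e_a)+\theta e_{a+1},\qquad x=e_{a+1}.\tag{14}$$

Back substitution gives $\Pi_ax=\sum_{k\le a}\theta(1+\theta)^{a-k}e_k$. Its norm is $(1+\theta)^a-1$, which tends to $2^a-1$ as $\theta\to1$.

For the $\ell_q$ norm, the two-point equality case provides unit vectors $u,h,v\in\mathbb R^2$ such that $(I-uu^{*\prime})h=C_qv$. In particular, $u^{*\prime}v=0$. In $\mathbb R^{2^a}$ take the Kronecker products

$$w_k=h^{\otimes(k-1)}\otimes u\otimes v^{\otimes(a-k)},\qquad f_k=w_k^*,\qquad x=h^{\otimes a}.$$

Norms and norming functionals factor over these products. For $j<k$, the $k$th factor of $f_k'w_j$ is $u^{*\prime}v=0$, so (11) holds. The maximizers are unique by strict convexity. Moreover,

$$(I-w_kf_k')\big(h^{\otimes k}\otimes v^{\otimes(a-k)}\big)=C_q\,h^{\otimes(k-1)}\otimes v^{\otimes(a-k+1)}.$$

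By (12), $(I-\Pi_a)x=C_q^av^{\otimes a}$, and the assertion follows. □

## 4. Discussion

The restrictions in Theorem 1 are needed. For every norm, the first step of the direct method shrinks, and step $r$ of any method returns $\hat\beta$. Principal components regression also shrinks in the Euclidean norm, but it chooses its components from the whole of $S$ and so is not a sequential method in our sense. Goutis observed that three dimensions suffice to display his argument. Three is also the dimension in which Kakutani's theorem first applies.

A method that thresholds the residual covariances is sequential. By Theorem 1, if it differs from partial least squares for every $M$ within its first $a$ steps, where $2\le a<r$, then there is no fixed norm in which $\hat\beta_a$ always shrinks.

Standardizing the variables does not prevent expansion. Take the data built from (14) with $r=a+1$, and fix $m\ge2$. Replace each column $X_j$ by $m$ columns $X_j+\xi_{j1},\dots,X_j+\xi_{jm}$. Here the $\xi_{ji}$ are the vertices of a regular simplex centered at zero. The simplices lie in new subspaces orthogonal to each other and to the original data, and their sizes are chosen so that all columns have equal length. A method that keeps the $m$ covariances of largest absolute value, by hard or soft thresholding, then selects one block at each step with equal weights. Every coefficient is replaced by $m$ equal parts, so ratios of norms are unchanged. The $\ell_1$ ratio approaches $2^a-1$, and the Euclidean ratio approaches $\{(4^a-1)/3\}^{1/2}$.

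The section method differs from the construction of Goutis in one geometric respect. He takes a section of the body through its center and translates it to the current estimate. In (4) we cut a centered copy of the body with the current flat itself. For an ellipsoid the two give the same direction: by induction $\hat\beta_{a-1}$ and $w_a$ are both $M$-orthogonal to $R_a\cap s^\perp$, and hence so is $p_a$.

For the $\ell_1$ norm, (3) and (4) are linear programs. The vector $w_a$ is a shortest solution of $a$ linear equations, so it can be chosen with at most $a$ nonzero entries. We thus obtain a sparse form of partial least squares whose coefficients stay within a factor of 3 of least squares, and whose fit obeys the standard $1/a$ bound for orthogonal matching pursuit up to a constant. The proof of Theorem 2 does not use the rank of $X$. When there are more variables than observations, its bounds hold with $\hat\beta$ a least squares solution of smallest norm.

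These are worst case results about the length of the estimates, and they do not compare mean squared errors. The examples in Theorem 4 are highly collinear, and our value of $r_0$ in Theorem 3 is very large. We do not know the best factor attainable by a sequential method for the $\ell_q$ norm when $1<q<\infty$ and $q\ne2$. Theorems 1 and 2 show that for $r\ge3$ no method attains 1 and some method attains 3.
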